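# SHARP $L^\infty$-STABILITY RATES FOR A CLASS OF PARAMETRIC OPTIMAL CONTROL PROBLEMS WITH OVERLAPPING MIXED POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric optimal control problems with control-affine dynamics, a cost that is quadratic in the control, and mixed constraints $h(t,x,w)+Bu\le0$ with a constant matrix $B$. The active constraints may be linearly dependent. Under a Slater condition and quadratic growth, we prove that local optimal controls converge in $L^\infty$ to the reference control as the perturbation vanishes. We also bound the error in terms of the size of the set where almost active constraints are dependent and of the regularity of the data in time. The resulting Hölder exponents for the control are the best possible for this class in every $L^q$-norm, $2\le q\le\infty$.

**Keywords.** Dependent constraints; Mixed pointwise constraint; Quadratic growth; Sharp Hölder exponent; Solution stability.

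## 1. Introduction

Let $w\in L^\infty([0,1],\mathbb R^k)$ be a parameter. We are concerned with the problem $(P(w))$ of finding a control $u\in L^2([0,1],\mathbb R^m)$ and a state $x\in C([0,1],\mathbb R^n)$ such that

$$I(x,u,w)=\int_0^1\big(\varphi_1(t,x,w)+\varphi_2(t,x,w)\cdot u+\varphi_3(w)|u|^2\big)dt\to\min \tag{1.1}$$

subject to

$$\dot x=f_1(t,x,w)+f_2(t,w)u\ \text{ a.e.},\qquad x(0)=x_0, \tag{1.2}$$

$$h(t,x,w)+Bu\le0\ \text{ a.e.} \tag{1.3}$$

Here $h$ takes values in $\mathbb R^l$ and $B$ is a constant $l\times m$ matrix of any rank. The choice $h=(g,0)$, $B=\varepsilon(\mathrm{Id},\mathrm{Id})^T$ with $\varepsilon>0$ gives the constraints

$$g(t,x,w)+\varepsilon u\le0,\qquad u\le0 \tag{1.4}$$

of Kien, Qin and Wen [8]. Two-sided control bounds also fit into (1.3).

Let $(\bar x,\bar u)$ be a local solution for a reference parameter $\bar w$, and put $\delta=\|w-\bar w\|_\infty$. The question is how fast the nearby solutions of $(P(w))$ approach $(\bar x,\bar u)$ as $\delta\to0$. For (1.4), Theorem 2.1 of [8] gives $\|u-\bar u\|_2=O(\delta^{1/2})$ under a strict second-order condition and sign conditions on $f_{1x}$, $f_2$ and $g_x$. It gives $\|u-\bar u\|_\infty=O(\delta^{1/2})$ if, in addition,

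$$\inf_{t\in[0,1]}|g_i(t,\bar x(t),\bar w(t))|>0,\qquad i=1,\dots,m. \tag{1.5}$$

This condition keeps the active sets of the two constraints apart.

The square-root estimate in $L^2$ belongs to the general perturbation theory of optimization problems; see Alt [1] and Bonnans and Shapiro [3, Proposition 4.41]. Lipschitz estimates for control problems are known when the constraints are pure control constraints or the active ones are uniformly independent; see [4, 9, 11]. Khanh [7] proved an $L^2$-Lipschitz estimate for a parabolic problem with one mixed constraint. For several competing constraints in elliptic problems, Alt, Griesse, Metla and Rösch [2] obtained Lipschitz stability in $L^\infty$ in the linear-quadratic case, and Son and Dao [12] obtained the exponent $1/2$ in a semilinear case. Both papers assume a separation property similar to (1.5).

We remove the separation assumption and determine the rates that hold without it. We assume a Slater condition, which is automatic for (1.4), quadratic growth, and data with Lipschitz first derivatives in $x$. No sign conditions are needed. Under these assumptions the controls always converge in $L^\infty$, although the convergence can be arbitrarily slow.

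To describe the rates for (1.4), suppose that the set where $\min_i|g_i(t,\bar x,\bar w)|\le s$ has measure $O(s^\kappa)$, and that the data are $\alpha$-Hölder in time along the reference solution. Here $\kappa,\alpha\in[0,1]$, and the value $0$ imposes no restriction. We prove that

$$\|u-\bar u\|_2=O\big(\delta^{(1+\kappa)/2}\big),\qquad \|u-\bar u\|_\infty=O(\delta^{e}),\qquad e=\max\Big\{\kappa,\frac{\alpha(1+\kappa)}{2\alpha+1}\Big\},$$

and that neither exponent can be increased. Three cases deserve mention.

- For $\kappa=1$, and in particular under (1.5), the $L^\infty$-exponent $1/2$ of [8] improves to $1$.
- The $L^\infty$-estimate of [8] holds for $\kappa\ge1/2$ and can fail for every $\kappa<1/2$.
- For data that are Lipschitz in time, the $L^\infty$-exponent $1/3$ holds with no condition on the active sets. No larger exponent is valid for all problems with polynomial data.

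As in [8], the estimates compare a perturbed solution with the reference one. Uniqueness of perturbed solutions is not asserted.

Several tools are borrowed. The use of metric projections follows [8]. Interpolation between an $L^2$-estimate and a uniform regularity bound was used for state constraints by Dontchev and Hager [5]. Conditions on the measure of sublevel sets are familiar from bang-bang control, where they concern the switching function; see, e.g., [13].

The main step here is a correction of infeasible controls that preserves the values of the active constraints outside the set where the almost active ones are dependent. We apply it after moving the perturbed solution by a fixed small fraction towards $\bar u$. This extracts a rate better than $\delta^{1/2}$ from quadratic growth alone.

Section 2 states the results and Section 3 prepares the proofs. The estimates are proved in Section 4 and their sharpness in Section 5.

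## 2. Assumptions and main results

We write $\|\cdot\|_0$ for the norm of $C([0,1])$, $\|\cdot\|_q$ for that of $L^q$, $\|x\|_{1,\infty}=\|x\|_0+\|\dot x\|_\infty$ and $\langle a,b\rangle=\int_0^1a\cdot b\,dt$. Vector inequalities are componentwise. The integrand of (1.1) is denoted by $\varphi$ and the feasible set of $(P(w))$ by $\Phi(w)$.

Fix $\bar w$ and $(\bar x,\bar u)\in\Phi(\bar w)$. The symbol $L[t]$ means that a function $L$ is evaluated along $(\bar x,\bar u,\bar w)$. For $R>0$, let $S_R(w)$ be the set of minimizers of $I(\cdot,\cdot,w)$ on

$$\Phi_R(w)=\{(x,u)\in\Phi(w):\|x-\bar x\|_0+\|u-\bar u\|_2\le R\}.$$

We make the following assumptions.

**(A1)** Each $L\in\{\varphi_1,\varphi_2,\varphi_3,f_1,f_2,h\}$ is measurable in $t$. There is $\rho>0$ such that, on the tube $|x-\bar x(t)|<\rho$, $|w-\bar w(t)|<\rho$, the function $L$ is differentiable in $x$, and $L$, $L_x$ are bounded and Lipschitz in $(x,w)$, uniformly for a.e. $t$. Moreover, $\varphi_3[t]\ge2\gamma$ a.e. for some $\gamma>0$.

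**(A2)** There are $u^\circ\in L^\infty$ and $\eta>0$ such that every component of $h[t]+Bu^\circ(t)$ is at most $-2\eta$ a.e.

**(A3)** There are $c_0,r_0>0$ such that
$$I(x,u,\bar w)\ge I(\bar x,\bar u,\bar w)+c_0\|u-\bar u\|_2^2\qquad\forall(x,u)\in\Phi_{r_0}(\bar w).$$

One of the estimates uses a further assumption, in which $\alpha\in[0,1]$. It is regarded as void for $\alpha=0$, and it does not restrict the perturbed parameter $w$.

**(A4)$_\alpha$** The interval $[0,1]$ can be divided into finitely many intervals, in the interior of each of which $\varphi_2[\cdot]$, $\varphi_3[\cdot]$, $f_2[\cdot]$ and $h[\cdot]$ satisfy a Hölder condition with exponent $\alpha$.

**Definition 2.1.** Let $(x,u)\in\Phi(w)$. The set $\Lambda(u,w)$ of multipliers consists of the pairs $(p,\lambda)$, with $p$ absolutely continuous and $\lambda\in L^1([0,1],\mathbb R^l)$, such that a.e.

$$-\dot p=\varphi_x+f_{1x}^Tp+h_x^T\lambda,\qquad p(1)=0, \tag{2.1}$$
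$$\varphi_2+2\varphi_3u+f_2^Tp+B^T\lambda=0, \tag{2.2}$$
$$\lambda\ge0,\qquad\lambda\cdot(h+Bu)=0. \tag{2.3}$$

The data are evaluated along $(x,u,w)$.

Under (A1)–(A3), the set $\Lambda(\bar u,\bar w)$ is nonempty by Lemma 3.3 below. It need not be a singleton, and we fix any element $(\bar p,\bar\lambda)$. Put $\bar G(t)=h[t]+B\bar u(t)$.

**Definition 2.2.** For $s\ge0$, let $\mathcal A_s(t)=\{j:\bar G_j(t)\ge-s\}$ and

$$D(s)=\{t\in[0,1]:\text{the rows of }B\text{ indexed by }\mathcal A_s(t)\text{ are linearly dependent}\}.$$

The *overlap function* is

$$\omega(s)=s+\omega_0(s),\qquad\text{where }\ \omega_0(s)=\int_{D(s)}|\bar\lambda(t)|\,dt.$$

The function $\omega_0$ is bounded and nondecreasing, and it depends only on the unperturbed problem.

**Theorem 2.1.** *Let (A1)–(A3) hold. There are $R,\delta_*,C>0$ such that, whenever $0<\delta:=\|w-\bar w\|_\infty\le\delta_*$, the set $S_R(w)$ is nonempty. Every $(x,u)\in S_R(w)$ is a local solution of $(P(w))$, belongs to $W^{1,\infty}\times L^\infty$ and has multipliers. Moreover, the following assertions hold for all $(x,u)\in S_R(w)$ and $(p,\lambda)\in\Lambda(u,w)$.*

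*(a) One has*
$$\|x-\bar x\|_0+\|u-\bar u\|_2\le C\sqrt{\delta\,\omega(C\delta)}. \tag{2.4}$$

*(b) One has*
$$\|x-\bar x\|_{1,\infty}+\|u-\bar u\|_\infty+\|p-\bar p\|_0+\|\lambda-\bar\lambda\|_1\le C\,\omega(C\delta). \tag{2.5}$$

*(c) The supremum of $\|x-\bar x\|_{1,\infty}+\|u-\bar u\|_\infty$ over $S_R(w)$ tends to zero as $\delta\to0$, even if $\omega(0)>0$.*

*(d) If (A4)$_\alpha$ holds with $\alpha\in(0,1]$, the constants can be chosen so that also*
$$\|x-\bar x\|_{1,\infty}+\|u-\bar u\|_\infty\le C\big(\delta\,\omega(C\delta)\big)^{\alpha/(2\alpha+1)}. \tag{2.6}$$

For $\kappa,\alpha\in[0,1]$ and $q\in[2,\infty]$, define

$$e=\max\Big\{\kappa,\frac{\alpha(1+\kappa)}{2\alpha+1}\Big\},\qquad e_q=e+\frac{1+\kappa-2e}{q}. \tag{2.7}$$

Thus $e_2=(1+\kappa)/2$ and $e_\infty=e$.

**Corollary 2.1.** *Let (A1)–(A3) and (A4)$_\alpha$ hold, and let $\omega(s)=O(s^\kappa)$ as $s\to0^+$. Then, for small $\delta$ and all $(x,u)\in S_R(w)$,*

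$$\|x-\bar x\|_{1,\infty}\le C\delta^e,\qquad\|u-\bar u\|_q\le C\delta^{e_q}\quad(2\le q\le\infty). \tag{2.8}$$

To compare with [8], call $(\xi,v)\in C\times L^2$ a *critical direction* if

$$\dot\xi=f_{1x}[t]\xi+f_2[t]v,\quad\xi(0)=0,\qquad\int_0^1(\varphi_x[t]\cdot\xi+\varphi_u[t]\cdot v)\,dt\le0,$$

and $(h_x[t]\xi+Bv)_j\le0$ a.e. on $\{\bar G_j=0\}$ for every $j$. The second-order hypothesis of [8] takes the following form.

**(SC)** The derivatives $L_{xx}$ exist and are Lipschitz in $x$ on the tube, uniformly for a.e. $t$. For some $(\bar p,\bar\lambda)\in\Lambda(\bar u,\bar w)$, with $\mathcal H=\varphi+\bar p\cdot f_1+\bar\lambda\cdot h$, every nonzero critical direction satisfies

$$Q(\xi,v):=\int_0^1\big(\xi\cdot\mathcal H_{xx}[t]\xi+2v\cdot\varphi_{2x}[t]\xi+2\varphi_3[t]|v|^2\big)dt>0.$$

**Corollary 2.2.** *Consider the constraints (1.4), and let (A1) and (SC) hold. Then Theorem 2.1 applies. If (A4)$_\alpha$ holds and*

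$$\operatorname{meas}\{t:\min_i|g_i[t]|\le s\}=O(s^\kappa)\quad\text{as }s\to0^+, \tag{2.9}$$

*then (2.8) holds. In particular, with no regularity in time, $\|x-\bar x\|_{1,\infty}+\|u-\bar u\|_\infty$ is $O(\delta^{1/2})$ if $\kappa=1/2$, and it is $O(\delta)$ if $\kappa=1$ or if (1.5) holds.*

For example, suppose that $\min_i|g_i[t]|\ge c\operatorname{dist}(t,Z)^N$ for a finite set $Z$ and some $c>0$, $N\ge1$. Then $\kappa=1/N$. The $L^\infty$-exponent is $1$ for $N=1$. For $N\ge2$ and $\alpha=1$, it is $(N+1)/(3N)$.

In the next theorem, a *scalar convex problem* is one with $n=m=k=1$, the constraints (1.4) with $\varepsilon=1$ and $g$ affine in $x$, the equation $\dot x=u$, a strongly convex quadratic cost and $\bar w=0$, which satisfies (A1)–(A3) and (SC). Its optimal control for the constant parameter $w\equiv\delta$ is denoted by $u_\delta$.

**Theorem 2.2.** *(a) For $0<\kappa<1$ and $0\le\alpha\le1$, there is a scalar convex problem which satisfies (A4)$_\alpha$, (2.9) and $\omega(s)=O(s^\kappa)$, and for which*
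$$\|u_\delta-\bar u\|_q\ge c\,\delta^{e_q}\qquad(2\le q\le\infty)$$
*for some $c>0$ and all small $\delta>0$. If $\alpha=1$ and $\kappa=1/(3j+2)$ with $j\in\mathbb N$, its data are polynomials and $e=(j+1)/(3j+2)$.*

*(b) For every increasing homeomorphism $\mu$ of $[0,1]$, there is a scalar convex problem with continuous data such that $\operatorname{meas}D(s)=\mu(s)$ for $s\le1$ and*
$$\|u_\delta-\bar u\|_\infty\ge\tfrac12\,\mu(\delta/2)$$
*for all small $\delta>0$. Hence the convergence in Theorem 2.1(c) can be arbitrarily slow.*

*(c) For no $\kappa,\alpha\in[0,1]$ and $q\in[2,\infty]$ can $e_q$ be replaced by a larger exponent in Corollary 2.1 or Corollary 2.2.*

## 3. Auxiliary results

In this section (A1) and (A2) are assumed. The letter $C$ denotes constants, at least $1$, which depend only on the data and the reference point. After decreasing $\rho$, we have on the whole tube

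$$\varphi_3\ge\gamma,\qquad\big(h(t,x,w)+Bu^\circ(t)\big)_j\le-\eta\quad\text{for all }j. \tag{3.1}$$

Let $\mathcal U\subset L^2$ and $\mathcal W\subset L^\infty$ be the open balls of radius $r\le\min\{1,\rho\}$ about $\bar u$ and $\bar w$. By Gronwall's inequality and continuation, we can fix $r$ so small that (1.2) has a unique solution $x(u,w)$ for $(u,w)\in\mathcal U\times\mathcal W$, with $\|x(u,w)-\bar x\|_0\le\rho/2$ and

$$\|x(u,w)-x(u',w')\|_0\le C(\|u-u'\|_2+\|w-w'\|_\infty). \tag{3.2}$$

Define

$$J(u,w)=I(x(u,w),u,w),\qquad H(u,w)=h(\cdot,x(u,w),w),\qquad G(u,w)=H(u,w)+Bu,$$

and $\mathcal L(u,w,\lambda)=J(u,w)+\langle\lambda,G(u,w)\rangle$ for $\lambda\in L^2$. The symbol $\nabla$ denotes the $L^2$-gradient in $u$.

**Lemma 3.1.** *(i) The map $H:\mathcal U\times\mathcal W\to L^\infty$ is Fréchet differentiable in $u$, and $H$, $H_u$ are Lipschitz.*

*(ii) The gradient $\nabla\mathcal L(u,w,\lambda)$ equals the left side of (2.2), where $p$ solves (2.1). It is Lipschitz in $(u,w)$, uniformly for $\lambda$ in bounded subsets of $L^2$.*

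*(iii) If $u_\nu,u\in\mathcal U$ and $u_\nu\rightharpoonup u$, then $x(u_\nu,w)\to x(u,w)$ uniformly, $G(u_\nu,w)\rightharpoonup G(u,w)$ in $L^2$, and $J(u,w)\le\liminf J(u_\nu,w)$.*

*Proof.* Let $\xi$ solve $\dot\xi=f_{1x}\xi+f_2v$, $\xi(0)=0$, with coefficients evaluated along $(x(u,w),w)$. Gronwall's inequality gives $\|x(u+v,w)-x(u,w)-\xi\|_0\le C\|v\|_2^2$. It also shows that the operator $v\mapsto\xi$ from $L^2$ to $C([0,1])$ is uniformly bounded and Lipschitz in $(u,w)$. Hence

$$H_uv=h_x\xi,\qquad J_uv=\langle\varphi_{1x}+\varphi_{2x}^Tu,\xi\rangle+\langle\varphi_2+2\varphi_3u,v\rangle.$$

The Lipschitz properties follow from (A1) and (3.2). Integration by parts gives $\langle\varphi_x+h_x^T\lambda,\xi\rangle=\langle f_2^Tp,v\rangle$, and with it the formula for the gradient.

In (iii), the states are bounded in $W^{1,2}$, hence relatively compact in $C([0,1])$. Every limit solves (1.2) with the control $u$, because the equation is affine in the control. The remaining claims follow, since $\int_0^1\varphi_3(w)|u|^2dt$ is convex and continuous in $u$. □

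Let $\Pi(a,b)$ be the metric projection of $a\in\mathbb R^m$ onto $\{v:b+Bv\le0\}$. It is defined for those $b\in\mathbb R^l$ for which this polyhedron is nonempty.

**Lemma 3.2** (Yen [14]). *There is a constant $C$, depending only on $B$, such that $|\Pi(a,b)-\Pi(a',b')|\le|a-a'|+C|b-b'|$ whenever both projections are defined.*

**Lemma 3.3.** *Let $(u,w)\in\mathcal U\times\mathcal W$ and $G(u,w)\le0$.*

*(i) If $(p,\lambda)\in\Lambda(u,w)$, then*
$$u=\Pi\Big(-\frac{\varphi_2+f_2^Tp}{2\varphi_3},\,h\Big)\quad\text{a.e.}, \tag{3.3}$$
$$\|u\|_\infty+\|p\|_{1,\infty}+\|\lambda\|_\infty\le C,\qquad|\lambda(t)|\le C|B^T\lambda(t)|\quad\text{a.e.} \tag{3.4}$$

*(ii) If $(x(u,w),u)$ is a local solution of $(P(w))$, then $\Lambda(u,w)\ne\emptyset$.*

*Proof.* We begin with an estimate that does not require feasibility. Let $u\in\mathcal U$ and $\|\psi\|_2\le2$. Let $\lambda\in L^1$ satisfy $\lambda\ge0$ and $\lambda\cdot G(u,w)\ge0$ a.e. Suppose that (2.1) holds, and that (2.2) holds with $\psi$ added to its left side. By (3.1),

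$$\eta|\lambda|\le\lambda\cdot\big(G(u,w)-h-Bu^\circ\big)=B^T\lambda\cdot(u-u^\circ). \tag{3.5}$$

Inserting the modified equation (2.2), and then using (2.1), we obtain

$$|\lambda|+|\dot p|\le C(1+|u|)(1+|u|+|\psi|+|p|). \tag{3.6}$$

Since $u$ and $\psi$ are bounded in $L^2$, Gronwall's inequality gives $\|p\|_0\le C$.

(i) Take $\psi=0$. At a fixed time, feasibility and (2.2)–(2.3) are the optimality conditions of the convex problem defining the projection, which proves (3.3). The point $u^\circ(t)$ lies in the polyhedron and the projected point is bounded, so $\|u\|_\infty\le C$. Now (3.5) and (3.6) give (3.4).

(ii) We use the classical penalty argument; cf. [10]. Choose a closed ball $\mathcal B\subset\mathcal U$ centered at $u$ on which $u$ is optimal. By Lemma 3.1(iii), the functional

$$v\mapsto J(v,w)+\tfrac12\|v-u\|_2^2+\tfrac\nu2\|G(v,w)^+\|_2^2$$

has a minimizer $u_\nu$ on $\mathcal B$, and its minimum is at most $J(u,w)$. As $J$ is bounded on $\mathcal B$, all weak cluster points of $(u_\nu)$ are feasible. Hence $\liminf J(u_\nu,w)\ge J(u,w)$, which forces $u_\nu\to u$ in $L^2$.

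For large $\nu$, the point $u_\nu$ is interior to $\mathcal B$. The preliminary estimate therefore applies to $u_\nu$ with $\lambda_\nu=\nu G(u_\nu,w)^+$, $\psi=u_\nu-u$ and the corresponding adjoint state $p_\nu$. Along a subsequence, $u_\nu\to u$ a.e. and $|u_\nu|\le U$ for some $U\in L^2$. By (3.6),

$$|\lambda_\nu|+|\dot p_\nu|\le C(1+U)^2\in L^1.$$

The Dunford–Pettis and Arzelà–Ascoli theorems give a further subsequence with $\lambda_\nu\rightharpoonup\lambda\ge0$ in $L^1$ and $p_\nu\to p$ uniformly. The limits satisfy (2.1) and (2.2). For a.e. $t$ with $G_j(u,w)(t)<0$, we have $\lambda_{\nu j}(t)=0$ for large $\nu$. By dominated convergence, $\lambda_j=0$ a.e. on this set, and (2.3) follows. □

The next lemma restores feasibility. What matters is that the change in $\langle\bar\lambda,G\rangle$ is controlled by the size of the correction *times* $\omega_0$.

**Lemma 3.4.** *Let $(\bar p,\bar\lambda)\in\Lambda(\bar u,\bar w)$. There are $K\ge1$ and $\sigma_0>0$ with the following property. Suppose that $\|u-\bar u\|_2\le r/2$, $w\in\mathcal W$, $0<\theta\le1$, $0<\sigma\le\sigma_0$, and that $y\in L^2$ satisfies*

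$$y\le\theta\bar G,\qquad\|G(u,w)-y\|_\infty\le\sigma.$$

*Then there is $\tilde u\in\mathcal U$ such that*

$$G(\tilde u,w)\le0,\qquad\|\tilde u-u\|_\infty\le K\sigma,\qquad|\langle\bar\lambda,G(\tilde u,w)-y\rangle|\le K\sigma\,\omega_0(K\sigma/\theta).$$

*Proof.* Let $x=x(u,w)$, and let $s>0$ be arbitrary for the moment. For $|z-\bar x(t)|<\rho$, put $E(t,z)=h(t,z,w(t))+Bu(t)-y(t)$ and

$$v(t,z)=\begin{cases}\Pi\big(u(t),h(t,z,w(t))\big)-u(t),&t\in D(s),\\[2pt]-B_A^T(B_AB_A^T)^{-1}E_A(t,z),\quad A=\mathcal A_s(t),&t\notin D(s).\end{cases}$$

The subscript $A$ selects rows, and $v=0$ if $A$ is empty. The projection is defined because of (3.1). The function $v$ is measurable in $t$ and uniformly Lipschitz in $z$.

Since $y\le0$, we have $u(t)=\Pi(u(t),y(t)-Bu(t))$. Using Lemma 3.2 on $D(s)$, we get in both cases

$$|v(t,z)|\le C|E(t,z)|\le C(\sigma+|z-x(t)|).$$

The constants do not depend on $s$, because there are only finitely many index sets $A$. By Gronwall's inequality, if $\sigma_0$ is small, the equation

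$$\dot{\tilde x}=f_1(t,\tilde x,w)+f_2(t,w)\big(u+v(t,\tilde x)\big),\qquad\tilde x(0)=x_0,$$

has a solution on $[0,1]$ with $\|\tilde x-x\|_0\le C\sigma$. Put $\tilde u=u+v(\cdot,\tilde x)$. For small $\sigma_0$ we have $\tilde u\in\mathcal U$, and $G(\tilde u,w)-y=E(\cdot,\tilde x)+Bv(\cdot,\tilde x)$. Thus

$$\|\tilde u-u\|_\infty\le K\sigma,\qquad\|G(\tilde u,w)-y\|_\infty\le K\sigma, \tag{3.7}$$

where $K$ and $\sigma_0$ are independent of $s$.

Now choose $s=K\sigma/\theta$. On $D(s)$, the constraint holds by the definition of $\Pi$. For $t\notin D(s)$,

$$G_j(\tilde u,w)(t)=y_j(t)\le0\quad\text{if }j\in\mathcal A_s(t),\qquad G_j(\tilde u,w)(t)\le\theta\bar G_j(t)+K\sigma<0\quad\text{otherwise}.$$

So $\tilde u$ is feasible. Since $\bar\lambda_j(t)=0$ for $j\notin\mathcal A_s(t)$, the function $\bar\lambda\cdot(G(\tilde u,w)-y)$ vanishes a.e. outside $D(s)$. The last assertion now follows from (3.7). □

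The following known fact is needed only for Corollary 2.2. We recall the argument of [8, Lemma 4.2] to make clear that it uses no sign conditions.

**Proposition 3.1.** *Condition (SC) implies (A3).*

*Proof.* If not, there are controls $u_\nu$, feasible for $\bar w$, with $0<d_\nu=\|u_\nu-\bar u\|_2\to0$ and $J(u_\nu,\bar w)\le J(\bar u,\bar w)+o(d_\nu^2)$. Put $v_\nu=(u_\nu-\bar u)/d_\nu$ and $\xi_\nu=(x(u_\nu,\bar w)-\bar x)/d_\nu$. The sequence $(\xi_\nu)$ is bounded in $W^{1,2}$. Along a subsequence, $v_\nu\rightharpoonup v$ and $\xi_\nu\to\xi$ uniformly. First-order expansions of the equation, the cost and the constraints show that $(\xi,v)$ is critical.

Add the zero term $\langle\bar p,f_1+f_2u-\dot x\rangle$ to $\mathcal L$ and expand to second order. The first-order terms cancel by (2.1) and (2.2). Together with (2.3), this gives

$$o(d_\nu^2)\ge\mathcal L(u_\nu,\bar w,\bar\lambda)-\mathcal L(\bar u,\bar w,\bar\lambda)=\tfrac12d_\nu^2Q(\xi_\nu,v_\nu)+o(d_\nu^2).$$

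Thus $Q(\xi,v)\le\limsup Q(\xi_\nu,v_\nu)\le0$, and (SC) yields $(\xi,v)=0$. But then $\xi_\nu\to0$ and $\|v_\nu\|_2=1$ imply $\liminf Q(\xi_\nu,v_\nu)\ge2\gamma$, a contradiction. □

## 4. Proof of Theorem 2.1

The proof has four steps. We take $R\le r/2$ small and then $\delta_*<r$ small. The constants $C$ do not depend on these choices. We often use that $\omega$ is nondecreasing and $\omega(s)\ge s$.

• **Step 1.** *Existence and an upper bound for the Lagrangian.*

Put $\ell(u,w)=\mathcal L(u,w,\bar\lambda)-\mathcal L(\bar u,w,\bar\lambda)$. The gradient of $\mathcal L(\cdot,\cdot,\bar\lambda)$ is Lipschitz and vanishes at $(\bar u,\bar w)$. Integrating it along segments gives, for $u,u'\in\mathcal U$,

$$\begin{aligned}|\ell(u,w)-\ell(u,\bar w)|&\le C\delta\|u-\bar u\|_2,\\|\ell(u,\bar w)-\ell(u',\bar w)|&\le C(\|u-\bar u\|_2+\|u'-\bar u\|_2)\|u-u'\|_2.\end{aligned} \tag{4.1}$$

Apply Lemma 3.4 to $(\bar u,w)$ with $y=\bar G$, $\theta=1$ and $\sigma=C\delta$. As $\langle\bar\lambda,\bar G\rangle=0$, we obtain a control $u'$, feasible for $w$, with

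$$\|u'-\bar u\|_\infty\le C\delta,\qquad|\langle\bar\lambda,G(u',w)\rangle|\le C\delta\,\omega_0(C\delta).$$

For small $\delta_*$, the pair $(x(u',w),u')$ lies in $\Phi_R(w)$. By Lemma 3.1(iii) and the direct method, $S_R(w)\ne\emptyset$.

Fix $(x,u)\in S_R(w)$ and set

$$d=\|u-\bar u\|_2\le R,\qquad\Sigma=-\langle\bar\lambda,G(u,w)\rangle\ge0.$$

By (4.1), $|\ell(u',w)|\le C\delta^2$. The inequality $J(u,w)\le J(u',w)$ therefore yields

$$\ell(u,w)+\Sigma\le\ell(u',w)-\langle\bar\lambda,G(u',w)\rangle\le C\delta\,\omega(C\delta). \tag{4.2}$$

• **Step 2.** *The estimate in $L^2$.*

Let $\theta\in(0,1]$. Until $\theta$ is chosen, all constants are independent of it. Put

$$u_\theta=\theta\bar u+(1-\theta)u,\qquad y=\theta\bar G+(1-\theta)G(u,w)\le\theta\bar G.$$

The terms containing $B$ cancel in $G(u_\theta,\bar w)-y$. Expanding $H(\cdot,\bar w)$ at $u_\theta$ and using Lemma 3.1(i), we find

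$$\|G(u_\theta,\bar w)-y\|_\infty=\|H(u_\theta,\bar w)-\theta H(\bar u,\bar w)-(1-\theta)H(u,w)\|_\infty\le C(\delta+\theta d^2)=:\sigma.$$

For small $R$ and $\delta_*$ we have $\sigma\le\sigma_0$. Lemma 3.4, applied to $(u_\theta,\bar w)$, gives a control $\tilde u$ that is feasible for $\bar w$ and satisfies

$$\|\tilde u-u\|_2\le\theta d+K\sigma\le C(\delta+\theta d), \tag{4.3}$$
$$-\langle\bar\lambda,G(\tilde u,\bar w)\rangle\le(1-\theta)\Sigma+K\sigma\,\omega_0(K\sigma/\theta). \tag{4.4}$$

By (3.2) and (4.3), assumption (A3) applies to $\tilde u$ if $R$ and $\delta_*$ are small. We now fix such an $R$. From (4.1), (4.3) and (4.4),

$$\begin{aligned}c_0\|\tilde u-\bar u\|_2^2&\le J(\tilde u,\bar w)-J(\bar u,\bar w)=\ell(\tilde u,\bar w)-\langle\bar\lambda,G(\tilde u,\bar w)\rangle\\&\le\ell(u,w)+\Sigma+C(d+\delta)(\delta+\theta d)+K\sigma\,\omega_0(K\sigma/\theta).\end{aligned}$$

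The sum $\ell(u,w)+\Sigma$ is bounded in (4.2). Since $\omega_0$ is bounded, the last term is at most $C\theta d^2+C\delta\,\omega_0(K\sigma/\theta)$. Also, $d^2\le2\|\tilde u-\bar u\|_2^2+C(\delta+\theta d)^2$ by (4.3). Altogether,

$$d^2\le C_1\Big(\theta d^2+\delta d+\delta\,\omega\big(C_1(\delta/\theta+d^2)\big)\Big)$$

with $C_1\ge1$ independent of $\theta$. Choose $\theta=1/(4C_1)$ and use $C_1\delta d\le d^2/4+C_1^2\delta^2$. This gives

$$d^2\le C\delta\,\omega\big(C(\delta+d^2)\big).$$

As $\delta,d\le1$, the right side is at most $C\delta$. Substituting this bound for $d^2$ back into the right side, we obtain, with $d_1=d+\delta$,

$$d_1^2\le C\delta,\qquad d_1^2\le C\delta\,\omega(C\delta). \tag{4.5}$$

Since $\|x-\bar x\|_0\le Cd_1$, assertion (a) follows.

For small $\delta_*$, (4.5) gives $\|x-\bar x\|_0+d<R$, so $(x,u)$ is a local solution of $(P(w))$. By Lemma 3.3, it has multipliers and $\|u\|_\infty\le C$. The same holds for $\bar u$. The state equations now show that $x\in W^{1,\infty}$ and

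$$\|x-\bar x\|_{1,\infty}\le C(\delta+\|u-\bar u\|_\infty). \tag{4.6}$$

• **Step 3.** *The multipliers and the first estimate in $L^\infty$.*

Let $(p,\lambda)\in\Lambda(u,w)$. Write $\Delta u=u-\bar u$, $\Delta p=p-\bar p$, $\Delta\lambda=\lambda-\bar\lambda$, and put

$$N=\|\Delta p\|_0+\|\Delta\lambda\|_1,\qquad T=-\langle\lambda,\bar G\rangle\ge0.$$

By (3.3), (3.4) and Lemma 3.2,

$$|\Delta u(t)|\le C(d_1+|\Delta p(t)|)\quad\text{a.e.} \tag{4.7}$$

Subtracting the two versions of (2.2) and of (2.1), we then get

$$|B^T\Delta\lambda|\le C(d_1+|\Delta p|),\qquad|\Delta\dot p|\le C(d_1+|\Delta p|+|\Delta\lambda|)\quad\text{a.e.} \tag{4.8}$$

Let $s>0$. On $D(s)$, the second inequality of (3.4) gives $|\Delta\lambda|\le C(|\bar\lambda|+|B^T\Delta\lambda|)$. Outside $D(s)$, we have

$$\sum_{j\notin\mathcal A_s(t)}|\Delta\lambda_j(t)|=\sum_{j\notin\mathcal A_s(t)}\lambda_j(t)\le s^{-1}\lambda(t)\cdot(-\bar G(t)).$$

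There the rows indexed by $\mathcal A_s(t)$ are independent. Hence the remaining components of $\Delta\lambda(t)$ are bounded by a constant times the sum of this quantity and $|B^T\Delta\lambda(t)|$. In both cases,

$$|\Delta\lambda|\le C\big(d_1+|\Delta p|+\mathbf 1_{D(s)}|\bar\lambda|+s^{-1}\lambda\cdot(-\bar G)\big), \tag{4.9}$$

with $C$ independent of $s$. Insert (4.9) into (4.8), apply Gronwall's inequality backwards from $\Delta p(1)=0$, and then integrate (4.9). The result is

$$N\le C\big(d_1+\omega_0(s)+T/s\big). \tag{4.10}$$

We next bound $T$. Complementarity gives

$$T\le T+\Sigma=\langle\Delta\lambda,G(u,w)-\bar G\rangle.$$

By Lemma 3.1(i) and (4.5),

$$\|G(u,w)-\bar G-G_u(\bar u,\bar w)\Delta u\|_\infty\le C(\delta+d^2)\le C\delta.$$

Both $\nabla\mathcal L(\bar u,\bar w,\bar\lambda)$ and $\nabla\mathcal L(u,w,\lambda)$ vanish. Lemma 3.1(ii) and (3.4) therefore give

$$\langle\Delta\lambda,G_u(\bar u,\bar w)\Delta u\rangle=\langle\nabla\mathcal L(\bar u,\bar w,\lambda)-\nabla\mathcal L(u,w,\lambda),\Delta u\rangle\le Cd_1^2.$$

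Consequently, $T\le C(d_1^2+\delta N)$, and (4.10) becomes

$$N\le C_2\Big(d_1+\omega_0(s)+\frac{d_1^2+\delta N}{s}\Big)\qquad\text{for all }s>0.$$

Take $s=2C_2\delta$ and absorb $N/2$ into the left side. Since $d_1\le d_1^2/\delta\le C\omega(C\delta)$ by (4.5), we obtain $N\le C\omega(C\delta)$. Together with (4.7) and (4.6), this proves (b).

• **Step 4.** *Uniform convergence and the second estimate in $L^\infty$.*

For $p\in C([0,1],\mathbb R^n)$, define

$$V_p(t)=\Pi\Big(-\frac{\varphi_2[t]+f_2[t]^Tp(t)}{2\varphi_3[t]},h[t]\Big)-\Pi\Big(-\frac{\varphi_2[t]+f_2[t]^T\bar p(t)}{2\varphi_3[t]},h[t]\Big).$$

For the adjoint state $p$ of Step 3, formulas (3.3), (3.4) and Lemma 3.2 yield

$$\|\Delta u-V_p\|_\infty\le Cd_1,\qquad\text{and hence}\qquad\|V_p\|_2\le Cd_1. \tag{4.11}$$

By (3.4), all these adjoint states lie in one compact subset of $C([0,1],\mathbb R^n)$. The map $p\mapsto V_p$ is Lipschitz into $L^\infty$, so the functions $V_p$ lie in one compact subset of $L^\infty$. In such a set, a sequence that tends to zero in $L^2$ also tends to zero in $L^\infty$. Now (4.5), (4.11) and (4.6) give (c).

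Suppose that (A4)$_\alpha$ holds with $\alpha>0$. By (3.4) and Lemma 3.2, $V_p$ is $\alpha$-Hölder on each interval of the partition, with a uniform constant. Let $\tau>0$ be smaller than the lengths of these intervals. Averaging over a subinterval of length $\tau$ containing $t$, we get

$$|V_p(t)|\le C\tau^\alpha+\tau^{-1/2}\|V_p\|_2\quad\text{a.e.}$$

For small $\delta_*$, we may take $\tau=d_1^{2/(2\alpha+1)}$. Then (4.11) gives $\|\Delta u\|_\infty\le Cd_1^{2\alpha/(2\alpha+1)}$, and (d) follows from (4.5) and (4.6). □

*Proof of Corollary 2.1.* Assertions (a), (b) and (d) give the estimate for the state and the cases $q=2$ and $q=\infty$. The other cases follow from $\|v\|_q\le\|v\|_2^{2/q}\|v\|_\infty^{1-2/q}$. □

*Proof of Corollary 2.2.* Since $g[\cdot]$ is bounded, a constant $u^\circ$ with sufficiently negative components satisfies (A2). Proposition 3.1 gives (A3).

If $t\in D(s)$, then for some $i$ both $g_i[t]+\varepsilon\bar u_i(t)$ and $\varepsilon\bar u_i(t)$ lie in $[-s,0]$, so $|g_i[t]|\le s$. As $\bar\lambda$ is bounded, (2.9) implies $\omega(s)=O(s^\kappa)$, and Corollary 2.1 applies. Under (1.5), the set in (2.9) is empty for small $s$, so one may take $\kappa=1$. □

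## 5. Proof of Theorem 2.2

• **Step 1.** *A family of problems.*

Let $a$ and $\mu$ be increasing homeomorphisms of $[0,1]$, and let $\beta\ge0$. Consider

$$\begin{gathered}\int_0^1\big(\tfrac12u^2-a(t)u\big)dt\to\min,\qquad\dot x=u,\quad x(0)=0,\\g(t,x,w)+u\le0,\quad u\le0,\qquad g(t,x,w)=(1-t)^\beta x-\mu^{-1}(1-t)+w.\end{gathered} \tag{5.1}$$

For $\bar w=0$, the pair $(\bar x,\bar u)=(0,0)$ is feasible, and every feasible pair has cost at least $\frac12\|u\|_2^2$. The multipliers are $\bar p=0$ and $\bar\lambda=(0,a)$, and $Q(\xi,v)=\|v\|_2^2$. Thus (A1)–(A3) and (SC) hold. For $s\le1$,

$$D(s)=\{t:|g[t]|\le s\}=[1-\mu(s),1],\qquad\omega(s)\le s+\mu(s). \tag{5.2}$$

• **Step 2.** *The perturbed solution.*

Let $w\equiv\delta>0$ be small. The problem is strictly convex, so the local solution $(x,u)$ given by Theorem 2.1 is its unique solution. Writing $g=g(t,x(t),\delta)$, we have from (2.1), (2.2) and (3.3)

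$$p(t)=\int_t^1(1-s)^\beta\lambda_1(s)\,ds,\qquad\lambda_1+\lambda_2=a-p-u,\qquad u=\min\{a-p,-g,0\}.$$

Put $P=p(0)$ and $\tau=\mu(\delta)$. Since $x\le0$, we have $g\le\delta$ everywhere and $g<0$ on $[0,1-\tau)$. On the latter interval $\lambda_1=0$ and $p=P$. Wherever $\lambda_1>0$, we have $u=-g\ge-\delta$ and hence $\lambda_1\le1+\delta\le2$. Therefore

$$0\le p\le P\le2\tau^{1+\beta}. \tag{5.3}$$

For small $\delta$, it follows that $a-p\ge1/2$ on $[1-\tau,1]$ and $a^{-1}(P)<1-\tau$. So

$$u=-(P-a)^+\ \text{ on }[0,1-\tau),\qquad-\delta\le u\le0\ \text{ on }[1-\tau,1]. \tag{5.4}$$

In particular,

$$\|u\|_\infty\ge P,\qquad\|x\|_0\le Pa^{-1}(P)+\delta\tau. \tag{5.5}$$

We claim that, for small $\delta$,

$$\tau^\beta Pa^{-1}(P)>\frac\delta4\qquad\text{or}\qquad P\ge\frac{\mu(\delta/2)^{1+\beta}}{2(1+\beta)}. \tag{5.6}$$

Indeed, suppose that the first inequality fails and that $\tau<1/4$. For $t\ge1-\mu(\delta/2)$, (5.5) gives

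$$g\ge\delta-\frac\delta2-\frac\delta4-\delta\tau>0.$$

On this interval, then, $u<0$, $\lambda_2=0$ and $\lambda_1=a-p-u\ge1/2$. The formula for $p(0)$ gives the second inequality of (5.6).

• **Step 3.** *Choice of the data.*

(a) For $0<\kappa<1$, definition (2.7) gives $\kappa\le e<(1+\kappa)/2$. Take

$$\mu(s)=s^\kappa,\qquad\beta=\frac e\kappa-1,\qquad a(t)=t^\zeta,\qquad\zeta=\frac e{1+\kappa-2e}.$$

The inequality $e\ge\alpha(1+\kappa)/(2\alpha+1)$ is equivalent to $\zeta\ge\alpha$, and $g[t]=-(1-t)^{1/\kappa}$ is Lipschitz. So (A4)$_\alpha$ holds. By (5.2), so do (2.9) and $\omega(s)=O(s^\kappa)$.

The first alternative in (5.6) reads $P^{(1+\kappa-e)/e}>\delta^{1+\kappa-e}/4$. In the second, the exponent of $\delta$ is $\kappa(1+\beta)=e$. Either way, $P\ge c\delta^e$ with $c>0$. By (5.4), $|u|\ge P/2$ on $[0,(P/2)^{1/\zeta}]$. Hence

$$\|u\|_q\ge(P/2)^{1+1/(\zeta q)}\ge c'\delta^{e+(1+\kappa-2e)/q}=c'\delta^{e_q}.$$

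For $\alpha=1$ and $\kappa=1/(3j+2)$, we get $e=(j+1)/(3j+2)$, $\beta=j$ and $\zeta=1$. The data are then

$$a(t)=t,\qquad g(t,x,w)=(1-t)^jx-(1-t)^{3j+2}+w. \tag{5.7}$$

(b) Take $\beta=0$ and $a=\sqrt\mu$. If $\tau\le1/8$, then (5.3) gives $P\le2\tau\le\sqrt\tau=a(\delta)$. Hence $Pa^{-1}(P)\le2\tau\delta\le\delta/4$. The second alternative in (5.6) must hold, and $\|u\|_\infty\ge\frac12\mu(\delta/2)$.

Given any positive function $\chi$ with $\chi(\delta)\to0$ as $\delta\to0^+$, one can choose $\mu$ so that $\mu(\delta/2)/\chi(\delta)\to\infty$. This proves the last statement of (b).

(c) For $0<\kappa<1$, the claim follows from (a). For $\kappa=0$, every problem from (a) with the same $\alpha$ and a positive $\kappa'$ is admissible, and $e_q$ is continuous in $\kappa$. It suffices to let $\kappa'\to0^+$.

For $\kappa=1$, we have $e_q=1$. Take $\dot x=u$, $g\equiv-1$ and the integrand $\frac12u^2+(1-w)u$. Then (1.5) holds and $u_\delta-\bar u\equiv\delta$ for small $\delta$. □

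**Remark 5.1.** The exponents in (5.7) are $2/5,\ 3/8,\ 4/11,\dots$ for $j=1,2,3,\dots$, and they decrease to $1/3$. In each of these problems, $g[t]$ vanishes at a single point.

The sign conditions stated in [8], namely $f_{1x}\le0$, $f_2\le0$ and $g_x\ge0$, do not exclude this behavior. Substitute $y=-x$ and $v=u+g$ in (5.1) with the data (5.7), and put $\tilde g(t,y,w)=-g(t,-y,w)$. The cost keeps the form (1.1), and the equation and constraints become

$$\dot y=-\tilde g-v,\qquad\tilde g+v\le0,\qquad v\le0,\qquad\text{with }\ \tilde g_y=(1-t)^j\ge0.$$

The new problem satisfies all hypotheses of [8, Theorem 2.1] except (1.5). By (5.5) and $P\ge c\delta^e$,

$$\|v-\bar v\|_\infty\ge P-\|x\|_0-\delta\ge P-P^2-2\delta\ge\tfrac c2\,\delta^e$$

for small $\delta$. Since $e<1/2$ for $j\ge1$, the $L^\infty$-estimate of that theorem becomes false if (1.5) is simply deleted.
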